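# EXACT ADAPTATION OF DENSITY ESTIMATORS IN PARTIALLY ORDERED BASES

Claude

*Autonomous unpublished manuscript*

Polynomials in several variables are only partially ordered by degree. Every total order extending this partial order defines its own scale of smoothness classes. We prove that one density estimator can be locally asymptotically minimax, with the exact constant, on all these scales if and only if the boundaries of the finite lower sets are uniformly negligible compared with their size. The criterion holds for any partially ordered orthonormal basis with polynomially bounded projection kernels, for sufficiently smooth classes and positive central densities. For Jacobi polynomials in infinitely many variables, exact adaptation turns out to be possible when the variables are ranked by importance and impossible under the coordinatewise order. For $d\ge2$ variables we also find the optimal remainder in the oracle inequality for monotone weights. Let the density be bounded above and below, and let the oracle risk be $r/N$, with $r$ large but at most a small power of the sample size $N$. Then the remainder has order $r^{1/2}(\ln r)^{5/4}/N$ for $d=2$ and $r^{1-1/d}/N$ for $d\ge3$.

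*Key words and phrases:* adaptive estimation, locally minimax estimation, multivariate Jacobi polynomials, lower sets, oracle inequalities.

## 1. Introduction

A projection estimator rests on two pieces of prior information: the order in which the basis functions are taken, and the rate at which the approximation error decreases in that order. The theory of adaptive estimation has removed the need for the second. For polynomials in one variable the first is supplied by the degree. In several variables the degree gives only a partial order, and the choice of a total order expresses beliefs about anisotropy, interactions and the importance of the variables. We determine when this choice can also be left to the data without any loss in the minimax constant.

Let $X_1,\dots,X_N$ be independent observations with density $f$ with respect to a probability measure $\mu$. Put
$$\delta(\hat f,f)=\mathbf E\|\hat f-f\|_2^2,\qquad \delta(\hat f,W)=\sup_{f\in W}\delta(\hat f,f),\qquad \delta(W)=\inf_{\hat f}\delta(\hat f,W).$$
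Let $\{u_k\}_{k\in P}$ be an orthonormal basis of $L_2(\mu)$. Here $P$ is a countably infinite partially ordered set with least element $0$, each element has finitely many predecessors, and $u_0\equiv1$.

**Definition 1.** A finite set $\Lambda\subset P$ is a *lower set* if it contains all predecessors of its elements. Its *boundary* $\partial\Lambda$ is the set of minimal elements of $P\setminus\Lambda$. The family of lower sets with at most $m$ elements is denoted by $\mathcal L_m$, and
$$a(m)=\sup\{|\partial\Lambda|:\Lambda\in\mathcal L_m\}.$$

**Definition 2.** An *enumeration* is a bijection $\sigma:\{0,1,\dots\}\to P$ such that every $\Lambda_n^\sigma=\{\sigma(0),\dots,\sigma(n-1)\}$ is a lower set.

Exact minimax constants in $L_2$ go back to Pinsker [18], and their adaptive attainment to Efromovich and Pinsker [9]. Oracle inequalities for blockwise constant or monotone weights in a fixed order are given in [2], [5], [8], [14]. Shrinkage monotone in two indices is studied in [3]. Exact adaptation to anisotropic smoothness in a fixed dimension is treated in [7], and exact risks for weighted classes of functions of many variables in [12]. In regression, the best average of nested models is asymptotically attainable, while the best average of all subset models is not [16], [17]. These correspond to the two extreme partial orders. Lower sets are a standard tool of polynomial approximation in high dimension [6].

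Our starting point is the paper of Rudzkis and Radavičius [22]. Write $(f)_\Lambda$ for the projection of $f$ on $\operatorname{span}\{u_k:k\in\Lambda\}$ and fix $C_1>1$. For a given enumeration their classes are
$$W_b^\sigma=\Big\{f:\ \|f-(f)_{\Lambda_n^\sigma}\|_2^2\le b_n\ (n\ge1),\ \ 0\le f\le C_1,\ \ \int f\,d\mu=1\Big\},$$
$$W_{g,b}^\sigma=\{f\in W_b^\sigma:\ \|f-g\|_2^2\le\varepsilon_N\}.$$
For Jacobi polynomials on an interval, and for certain other totally ordered bases, they construct an estimator that is asymptotically minimax without knowledge of $b$ or $g$. Here $\sigma$ is unknown as well.

Under the regularity assumptions of Section 2, Theorem 1 shows that such an estimator exists precisely when $a(m)=o(m)$. Theorem 2 gives the exact order of the cost of imitating the best monotone weights in $d\ge2$ variables. To my knowledge both results are new.

Several ingredients are familiar. The role of a subexponential number of models is known from model selection [1], and exact adaptation through aggregation appears in [21]. The exponent $1-1/d$ occurs, up to logarithms, in isotonic regression [11]. The logarithmic factor for $d=2$ is derived from the up-right matching theorem [13], [20], [23].

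The results are stated in Section 2 and proved in Section 3.

*General notation.* Positive constants $C,c$ may change from line to line. The relation $y_N\sim z_N$ means $y_N/z_N\to1$, and $\asymp$ denotes equality of orders. We write $|\cdot|$ for cardinality or Euclidean norm, $\preceq$ for the order on symmetric matrices, and $\|Y\|_{(p)}=(\mathbf E|Y|^p)^{1/p}$. The Fourier coefficients of $f$ are $c_k$, and $\hat c_k=N^{-1}\sum_iu_k(X_i)$.

## 2. Main results

Throughout we assume that for some $\kappa\ge1$

**(U)** $\ \sum_{k\in\Lambda}u_k^2(x)\le|\Lambda|^\kappa$ for all $x$ and all lower sets $\Lambda$.

Let $\mathcal B$ consist of the positive nonincreasing sequences $b$ such that
$$\lim_{l\to\infty}\sup_n\frac{b_{ln}}{b_n}=0,\qquad b_n=O(n^{-\nu})\ \text{ for some }\nu>\kappa.\tag{1}$$
The first requirement is taken from [22]. The second is stronger than the corresponding one there, and it makes the expansions converge uniformly.

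Put $M=\max\{n:b_n\ge n/N\}$. We always suppose that $\varepsilon_N\to0$ and $N\varepsilon_N/M\to\infty$. A density $g\in W_b^\sigma$ is *interior* if $\inf g>0$, $\sup g<C_1$ and $\sup_n\|g-(g)_{\Lambda_n^\sigma}\|_2^2/b_n<1$.

Let $I_g=(\int u_ju_kg^{-1}d\mu)_{j,k\ne0}$ be the Fisher information matrix. For a matrix $S\succeq0$ with finitely many nonzero entries, set
$$\Phi_g(S)=\operatorname{tr}S^{1/2}(1+S^{1/2}I_gS^{1/2})^{-1}S^{1/2},$$
$$\Delta_N=\sup\Big\{\Phi_g(S):\ \sum_{k\notin\Lambda_n^\sigma}S_{kk}\le Nb_n\ \text{ for all }n\ge1\Big\}.$$

**Proposition 1.** *For every $\sigma$, every $b\in\mathcal B$ and every interior $g$, we have $N\delta(W_{g,b}^\sigma)\sim\Delta_N\asymp M$.*

Local minimax results involving the whole information matrix originate in [19]. We prove this version because its proof is needed for the main theorem.

**Theorem 1.** *Assume* (U) *and fix $\nu>\kappa$. The following statements are equivalent.*

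(i) $a(m)=o(m)$.

(ii) $\ln|\mathcal L_m|=o(m)$.

(iii) *There is an estimator $f^*$ such that $\delta(f^*,W_{g,b}^\sigma)\sim\delta(W_{g,b}^\sigma)$ for all enumerations $\sigma$, all $b\in\mathcal B$ and all interior $g$.*

(iv) *There is an estimator with this property for all $\sigma$ in the single case $b_n=n^{-\nu}$, $g\equiv1$.*

Now let $\mu$ be a product of finitely or countably many copies of a Jacobi probability measure on $[-1,1]$. Let $u_k(x)=\prod_iu_{k_i}(x_i)$, where $k$ runs over the finitely supported multi-indices. The univariate orthonormal polynomials satisfy $u_n^2\le(n+1)^{\kappa-1}$ for some $\kappa$. Put $\langle k\rangle=\prod_i(k_i+1)$. Since $\langle k\rangle\le|\Lambda|$ for $k\in\Lambda$, condition (U) holds for the coordinatewise order and for every stronger order, with $\kappa$ independent of the dimension.

The *ranked order* is generated by two operations, each of which makes a multi-index smaller:

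- decreasing some $k_i$ by one;
- exchanging $k_i$ and $k_{i+1}$ when $k_i=0<k_{i+1}$.

The second operation replaces a variable by the preceding one, provided that the latter does not yet occur.

**Corollary 1.** *For products of Jacobi polynomials, statement* (iii) *holds in any finite dimension with the coordinatewise order. It also holds in infinite dimension with the ranked order. In infinite dimension with the coordinatewise order even* (iv) *fails, and it still fails if the relations $e_1<e_2<\cdots$ between the unit multi-indices are added.*

**Remark 1.** Let $\varrho_i(n)$ be nondecreasing in $i$ and $n$, with $\varrho_i(0)=1$. The weights $\prod_i\varrho_i(k_i)$ and $\sum_i(\varrho_i(k_i)-1)$ are monotone in the ranked order. Sorting the indices by such a weight gives an enumeration whenever its sublevel sets are finite. Thus a single estimator serves the mixed, anisotropic and analytic scales in infinitely many variables.

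We turn to the size of the remainder. Let $P=\mathbf Z_+^d$, $d\ge2$, with the coordinatewise order, and let the basis be any one satisfying (U). Put
$$G=\{k\ne0:\ \langle k\rangle\le N^{1/(\kappa+2)}\}.$$
Let $\Omega$ be the set of nonincreasing functions $\omega:G\to[0,1]$. Define
$$\hat f_\omega=1+\sum_{k\in G}\omega_k\hat c_ku_k,\qquad r(f)=N\min_{\omega\in\Omega}\delta(\hat f_\omega,f).$$
Let $\hat v_k=N^{-1}\sum_iu_k^2(X_i)-\hat c_k^2$ and $\tau_k=\langle k\rangle^{-\alpha}$, where $\alpha=2/(2d+1)$. Take
$$\hat\omega\in\arg\min_{\omega\in\Omega}\sum_{k\in G}\big[N(1-\omega_k)^2\hat c_k^2+2\omega_k(\hat v_k+\tau_k)\big].\tag{2}$$
This is a weighted isotonic regression, and it uses the whole sample. Set
$$\psi(r)=\begin{cases}(3+r)^{1/2}\ln^{5/4}(3+r),&d=2,\\ (3+r)^{1-1/d},&d\ge3.\end{cases}$$

**Theorem 2.** *There are $C,c,r_0>0$, depending only on $d,\kappa,C_1$, with the following properties.*

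(a) *For every density $f$ with $C_1^{-1}\le f\le C_1$,*
$$N\delta(\hat f_{\hat\omega},f)\le r(f)+C\psi(r(f)).$$

(b) *If $r_0\le r\le N^{1/(\kappa+2)}$, then for every estimator $\hat f$ there is such a density with $r(f)\le r$ and*
$$N\delta(\hat f,f)\ge r(f)+c\psi(r).$$

The estimator in Theorem 1 is different from (2). It uses nondiagonal weights and sample splitting, and no claim is made about its computational cost.

## 3. Proof

### 3.1. Auxiliary results

The first lemma is the usual exploration argument for lattice animals.

**Lemma 1.** *We have $|\mathcal L_{2m}|\ge2^{\min(a(m),m)}$. If $a(m)<\infty$, then $|\mathcal L_m|\le\binom{m+a(m)}{m}$.*

*Proof.* Adding any subset of $\partial\Lambda$ to $\Lambda$ gives a lower set. This proves the first inequality.

For the second, list the elements of $P$ in a fixed way and explore $\Lambda\in\mathcal L_m$, starting from $A=\varnothing$. Ask whether the first unexamined element of $\partial A$ belongs to $\Lambda$, and add it to $A$ if it does. Rejected elements belong to $\partial\Lambda$. Hence the process stops, with $A=\Lambda$, after at most $m$ positive and $a(m)$ negative answers.

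The word of answers determines $\Lambda$, and no such word is a proper prefix of another. Padding each word to exactly $m$ positive and $a(m)$ negative answers is therefore injective. ∎

**Lemma 2.** *For $\mathbf Z_+^d$ we have $a(m)\le C_dm^{1-1/d}$. For the ranked order we have $a(m)=o(m)$.*

*Proof.* We use two observations. A boundary is an antichain. If $\iota:P'\to P$ is injective and order preserving, then $\iota^{-1}(\Lambda)$ is a lower set whose boundary contains $\iota^{-1}(\partial\Lambda)$.

Let $\Lambda\subset\mathbf Z_+^d$ and $|\Lambda|\le m$. A line parallel to the $i$th axis contains at most one $k\in\partial\Lambda$, and then contains $k_i$ points of $\Lambda$. So $\sum_{k\in\partial\Lambda}k_i\le m$. Thus at most $dm/n$ boundary points lie outside $[0,n)^d$, while at most $n^{d-1}$ lie inside. Take $n=\lceil m^{1/d}\rceil$. Denote the function $a$ of this order by $a_d$.

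Next let $\Lambda$ be a lower set of integer partitions, ordered by inclusion of diagrams. Deleting one part from a boundary partition gives an element of $\Lambda$. The partitions obtained by adding one part to this element form a chain, so the element determines both the boundary partition and the size of the deleted part. Hence at most $m/L$ boundary partitions have $L$ or more distinct part sizes.

The partitions with exactly $t$ distinct part sizes form an order preserving injective image of $\mathbf Z_+^{2t}$. The coordinates are the multiplicities and the successive differences of the sizes, each reduced by one. Consequently the function $a$ for partitions satisfies
$$a_Y(m)\le 1+m/L+\sum_{t<L}a_{2t}(m)$$
for every $L$. So $a_Y(m)=o(m)$.

Finally consider the ranked order. If $k$ has support $i_1<\dots<i_s$, call $(k_{i_1},\dots,k_{i_s})$ its pattern and the partition $(i_s-s,\dots,i_1-1)$ its shape. For a fixed pattern, removing a corner box of the shape is an exchange operation. Divide $\partial\Lambda$ into three groups.

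First take the $k$ with $k_1,\dots,k_L>0$. Setting one of these coordinates to zero gives an element of $\Lambda$. Its first zero identifies the coordinate, and then $k$ is determined because $\partial\Lambda$ is an antichain. This group has at most $m/L$ elements.

Next take the $k$ whose shape has at least $L$ boxes. If a pattern occurs in this group, then $\Lambda$ has $m'\ge L$ elements with that pattern, and $\partial\Lambda$ has at most $a_Y(m')$. Summing over patterns bounds the group by $m\sup_{m'\ge L}a_Y(m')/m'$.

For every remaining $k$, the shape has fewer than $L$ zero parts and fewer than $L$ boxes. So $k$ is supported in $[1,3L]$, and there are at most $a_{3L}(m)$ such elements. Let $m\to\infty$ and then $L\to\infty$. ∎

The next lemma is hold-out selection, iterated so that the proportion of data held out need not be chosen in advance.

**Lemma 3.** *Let $T_j$ be countably many estimation rules with values in $[0,C_1]$, and let $\sum_je^{-x_j}\le1$. Write $T_{j,l}$ for $T_j$ applied to the first $N_l=N-\lfloor2^{-l}N\rfloor$ observations. There is an estimator $f^*$ such that, for all $f\le C_1$, all $j$ and $1\le l\le\log_2N$,*
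$$\delta(f^*,f)\le(1+C2^{-l})\,\delta(T_{j,l},f)+C4^l(x_j+l)/N.$$

*Proof.* Put $F_0=1$. At step $l$ condition on the first $N_l$ observations and use the next $N_{l+1}-N_l\ge2^{-l-2}N$. Let $Q(h)$ be $\|h\|_2^2$ minus twice the average of $h$ over these observations. Put $\ell(h)=\|h-f\|_2^2$ and $\epsilon=2^{-l}$.

For $h,h'$ with values in $[0,C_1]$, the variable
$$D(h,h')=Q(h)-Q(h')-\ell(h)+\ell(h')$$
is an average of bounded centered variables with variance at most $8C_1(\ell(h)+\ell(h'))$. By Bernstein's inequality, with $A=C4^l/N$,
$$\mathbf P\{|D(h,h')|>\epsilon(\ell(h)+\ell(h'))+Ax\}\le2e^{-x},\qquad x>0.\tag{3}$$

Give $T_{j,l}$ the penalty $p_j=A(x_j+3l)$, and give $F_{l-1}$ the penalty zero. Let $F_l$ minimize the penalized $Q$ over these candidates.

Apply (3) to the pairs $(T_{j,l},F_{l-1})$, sum over $j$ and integrate in $x$. This gives
$$(1-\epsilon)\mathbf E\ell(F_l)\le(1+\epsilon)\mathbf E\ell(F_{l-1})+2Ae^{-3l}.$$
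Applying (3) in the same way to the pairs $(h,f)$, with $h$ running over all candidates, gives
$$(1-\epsilon)\mathbf E\ell(F_l)\le(1+\epsilon)\mathbf E\ell(T_{j,l})+2p_j+CA.$$
Let $f^*$ be the last $F_l$. Use the second inequality at step $l$ and the first at all later steps. ∎

**Lemma 4.** *Let $\Lambda$ be a lower set of size $n\ge2$ and $g$ a density. Let $S$ be indexed by $\Lambda\setminus\{0\}$, with $0\preceq S\preceq T\cdot1$. Suppose that*
$$\rho=2(Tn^{\kappa+1}/N)^{1/2}/\inf g<1.$$
*For a standard Gaussian vector $z$ put $\theta=S^{1/2}z$ and $f_\theta=g+N^{-1/2}\sum\theta_ku_k$. Then $|f_\theta-g|\le\rho g$ on $E_0=\{|z|\le2\sqrt n\}$. For every event $E\subset E_0$ and every estimator $\hat f$,*
$$\mathbf E\big[N\delta(\hat f,f_\theta)\mathbf I_E\big]\ge(1-\rho)\Phi_g(S)-CTn\big(\mathbf P(E^c)+e^{-cn}\big).$$

*Proof.* The first claim follows from (U) and the Cauchy–Schwarz inequality.

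Project the coefficient vector of $\sqrt N(\hat f-g)$ on the convex set $S^{1/2}E_0$. This gives $\hat\theta=S^{1/2}\hat z$ such that, on $E_0$,
$$|\hat\theta-\theta|^2\le\min\{N\|\hat f-f_\theta\|_2^2,\ 16Tn\}.$$

Multiply the Gaussian density of $z$ by the square of a smooth radial cutoff, equal to one for $|z|\le\frac32\sqrt n$ and to zero outside $E_0$, and normalize. The resulting prior is within $Ce^{-cn}$ of the Gaussian law in total variation. By symmetry its information matrix is scalar, with scalar $1+O(e^{-cn})$.

On $E_0$ the information about $z$ in the sample is at most $(1-\rho)^{-1}S^{1/2}I_gS^{1/2}$. The van Trees inequality (see [10]) bounds $\mathbf E(\hat z-z)(\hat z-z)^\top$ from below by the inverse of the sum of the prior and the mean sample information matrices. So the Bayes risk of $\hat\theta$ is at least $(1-\rho)(1-Ce^{-cn})\Phi_g(S)$. Since the loss is bounded and $\Phi_g(S)\le Tn$, passing to the Gaussian law restricted to $E$ costs at most the stated amount. ∎

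For a finite family $\mathcal F$ of finite sets, define
$$\gamma(\mathcal F)=\mathbf E\max_{\Lambda\in\mathcal F}\sum_{k\in\Lambda}z_k,\qquad h(\mathcal F)=1+\ln|\mathcal F|,$$
where the $z_k$ are independent standard Gaussian variables.

**Lemma 5.** *Let $q\ge1$, $D\ge0$ and $h=h(\mathcal F)$. Suppose that for all $\Lambda,\Lambda'\in\mathcal F$ and $2\le p\le4(q+1)h$,*
$$\|Z(\Lambda)-Z(\Lambda')\|_{(p)}\le\sqrt{p(|\Lambda\triangle\Lambda'|+D)}+p.$$
*Then*
$$\Big\|\max_{\Lambda,\Lambda'}|Z(\Lambda)-Z(\Lambda')|\Big\|_{(q)}\le C_q\big(\gamma(\mathcal F)+h+\sqrt{Dh}\big).$$

*Proof.* By the majorizing measure theorem [24], there are $\mathcal F_j\subset\mathcal F$, with $|\mathcal F_0|=1$ and $|\mathcal F_j|\le2^{2^j}$, such that the nearest points $\Lambda_j\in\mathcal F_j$ to any $\Lambda$ satisfy
$$\sum_j2^{j/2}|\Lambda\triangle\Lambda_j|^{1/2}\le C\gamma(\mathcal F).$$
We may take $\mathcal F_J=\mathcal F$ for some $J$ with $2^J\le4h$.

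Divide the absolute value of each increment between $\mathcal F_{j-1}$ and $\mathcal F_j$ by its assumed bound with $p=(q+1)2^j$. Let $V$ be the largest of these ratios for $j\le J$. Then $\mathbf P\{V>x\}\le\sum_{j\ge1}(4x^{-q-1})^{2^j}$, so $\|V\|_{(q)}\le C_q$. It remains to sum the bounds along each chain. ∎

We use the up-right matching theorem in the following form. The lower bound is from [23] and the upper bound from [13], [20]. Place $n\ge2$ independent uniform points in the unit square and give them independent symmetric signs. Then the expected maximum of the sum of the signs over downward closed subsets of the square is $\asymp\sqrt n\ln^{3/4}n$.

**Lemma 6.** *Let $\Gamma(p,p')$ be the value of $\gamma$ for the lower subsets of a $p\times p'$ rectangle. Then*
$$\Gamma(p,p')\le C\sqrt{pp'}\ln^{3/4}(2pp').$$
*If $p'\ge p$ and $p$ is large enough, then $\Gamma(p,p')\ge c\sqrt{pp'}\ln^{3/4}p$.*

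*Proof.* Divide the square into $n=pp'$ equal cells in a $p\times p'$ grid. Take a Poisson number of signed points with mean $n^3$. The cell sums are independent. By the $L_1$ Berry–Esseen bound, each can be coupled with $nz_k$ with mean absolute error at most $C$. Hence $n\Gamma(p,p')\le Cn+Cn^{3/2}\ln^{3/4}(2n)$.

For the lower bound use a $p\times p$ grid with mean one point per cell. The cells cut by a downward closed set lie on one of at most $4^p$ staircase paths, each with fewer than $2p$ cells. The expected maximal number of points on such a path is at most $Cp$. Therefore the expected maximum over lower sets of whole cells is at least $cp\ln^{3/4}p-Cp$.

By Bernstein's inequality and Lemma 5 with $D=0$, this expectation is at most $C(\Gamma(p,p)+p)$. This proves the claim for squares. Grouping rows gives $\Gamma(p,p')\ge\lfloor p'/p\rfloor^{1/2}\Gamma(p,p)$. ∎

**Lemma 7.** *For $P=\mathbf Z_+^d$, $d\ge2$, we have $\gamma(\mathcal L_m)+h(\mathcal L_m)\le C\psi(m)$.*

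The bound on $h$ is known [4]; it is also obtained in the course of the proof.

*Proof.* Shift the coordinates so that they start at one, and assume $m\ge2$.

Let $d=2$. The bound on $h$ follows from Lemmas 1 and 2. Let $H_i$ be the height of $\Lambda\in\mathcal L_m$ in the column $x=2^i$. Then $\sum_i2^iH_i\le2m$. If $H_i>0$, the part of $\Lambda$ in the strip $2^i\le x<2^{i+1}$ is a lower subset of the bottom $2^i\times2^j$ rectangle of the strip, where $H_i\le2^j<2H_i$.

Take the maximum of $2^{-(i+j)/2}\sum z_k$ over the lower subsets of this rectangle. Let $Y_i$ be the largest of these maxima over $2^j\le2m$. Lemma 6 and Gaussian concentration give $\mathbf EY_i^2\le C\ln^{3/2}m$. By the Cauchy–Schwarz inequality,
$$\gamma(\mathcal L_m)\le2\sqrt m\ \mathbf E\Big(\sum_{2^i\le m}Y_i^2\Big)^{1/2}\le C\sqrt m\ln^{5/4}m.$$

Let $d\ge3$. Consider a dyadic box $\prod_i[A_i,2A_i)$ with volume $V$ and shortest side $A$. At level $l$ divide its $i$th side into $\min(A_i,2^l)$ equal parts. The number of cells is
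$$n_l\le\min\big(V,\ A^{1/2}2^{l(d-1/2)}\big).$$

Call a cell *cut* if it meets both a given lower set and its complement. A line of cells in the direction $\sum_{i:A_i>2^l}e_i$ contains at most one cut cell. So there are at most $dn_l2^{-l}$ cut cells, with total volume at most $dV2^{-l}$.

Only the children of cut cells need to be classified as inside, outside or cut. Put $L=(V/\sqrt A)^{2/(2d-1)}$. The logarithm of the number of possible classifications up to level $l$ is at most
$$h_l=C\sum_{j\le l}n_j2^{-j}\le C(V/L)\min\{1,(2^l/L)^{d-3/2}\}.$$
Write the lower set as the union over $l$ of the cells first classified as inside at level $l$. The Gaussian maximal inequality gives
$$\gamma\le C\sum_l(V2^{-l}h_l)^{1/2}\le CV/L,$$
because $d>5/2$. Also $h\le CV/L$.

A box meeting some $\Lambda\in\mathcal L_m$ has $V\le m$. If $V=2^s$ and $A=2^i$, then
$$V/L=2^{s(1-1/d)}\,2^{-(s-di)/(d(2d-1))},$$
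and there are at most $d(1+s-di)^d$ such boxes. Summing over $i\le s/d$ and $2^s\le m$ gives $Cm^{1-1/d}$. ∎

The last lemma is the classical description of isotonic regression by level sets. In it, and in the proof of Theorem 2, the index $0$ is omitted from all sets and sums.

**Lemma 8.** *Let $A_k\ge0$ and $\Psi_t(\Lambda)=\sum_{k\in\Lambda}(tA_k-B_k)$. For $\omega\in\Omega$,*
$$\sum_{k\in G}(A_k\omega_k^2-2B_k\omega_k)=2\int_0^1\Psi_t(\{\omega>t\})\,dt.$$
*If $\omega$ minimizes this expression, then for almost every $t$ the set $\{\omega>t\}$ minimizes $\Psi_t$ over the lower subsets of $G$.*

*Proof.* The identity is immediate. The minimizers of $\Psi_t$ are closed under union, so there is a largest one, $\Lambda_t$. For $t<t'$, comparison of $\Lambda_{t'}$ with $\Lambda_t\cap\Lambda_{t'}$ gives
$$\Psi_t(\Lambda_{t'}\setminus\Lambda_t)\le\Psi_{t'}(\Lambda_{t'}\setminus\Lambda_t)\le0.$$
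Hence $\Lambda_{t'}\subset\Lambda_t$. So the function $\int_0^1\mathbf I_{\Lambda_t}dt\in\Omega$ minimizes the integrand for almost every $t$, and every minimizer must do the same. ∎

### 3.2. Proof of the main results

**Proof of Proposition 1.** Write $\Lambda_n=\Lambda_n^\sigma$ and $W=W_{g,b}^\sigma$. Summing over dyadic blocks and using (U) and (1), we obtain
$$\|f-(f)_{\Lambda_n}\|_\infty\le Cn^{(\kappa-\nu)/2},\qquad f\in W_b^\sigma.$$
Together with the definition of $M$, this gives
$$\sup_{f\in W}\|f-g\|_\infty\to0,\qquad M\to\infty,\qquad M^{\kappa+1}=o(N).\tag{4}$$
Taking $S$ to be the identity on $\sigma(1),\dots,\sigma(M)$ shows that $\Delta_N\ge cM$.

Restrict $I_g$ to a finite index set containing the support of $S$, and let $\Sigma$ be its inverse. Then
$$\Phi_g(S)=\min_H\big\{\operatorname{tr}HSH^\top+\operatorname{tr}(1-H)\Sigma(1-H)^\top\big\}.\tag{5}$$
The minimizer $H=\Sigma(S+\Sigma)^{-1}$ has operator norm at most $\chi(g)=\sup g/\inf g$. Hence $\Phi_g$ is monotone, and for $t\ge1$ and $S'\succeq0$,
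$$\Phi_g(tS+S')\le t\Phi_g(S)+\chi^2(g)\operatorname{tr}S'.\tag{6}$$

Fix a small $\eta$ with $1/\eta$ an integer. Below, $C$ does not depend on $\eta$. Let $S_\eta\preceq S$ be obtained by truncating the eigenvalues of $S$ at $1/\eta$. For invertible $S$ we have $\Phi_g(S)=\operatorname{tr}(S^{-1}+I_g)^{-1}$ and $S_\eta^{-1}\preceq S^{-1}+\eta\cdot1$. By continuity, for all $S$,
$$\Phi_g(S)\le(1+C\eta)\Phi_g(S_\eta),\qquad\Phi_{g'}(S)\le\|g'/g\|_\infty\Phi_g(S),\tag{7}$$
where $g'$ is any density bounded away from zero.

Put $B_l=(1+\eta)^l\eta M$ and $n_l=\min\{n:Nb_n\le B_l\}$. By (1), $M<n_0\le C_\eta M$. Choose $L$, independent of $N$, such that $B_L\ge n_0/\eta$.

*Upper bound.* Choose a density $g'$ with finitely many nonzero Fourier coefficients, all rational, such that $\|g'/g-1\|_\infty\le\eta$. Let $\mathcal S$ consist of the matrices $S\succeq0$ on $\Lambda_{n_0}\setminus\{0\}$ satisfying
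$$\sum_{k\notin\Lambda_{n_l}}S_{kk}\le B_l,\qquad1\le l\le L.$$

For $S\in\mathcal S$, the matrix $S_\eta/(1+\eta)$ is admissible in the definition of $\Delta_N$. Indeed, let $n<n_0$. Either $Nb_n>B_L\ge\operatorname{tr}S_\eta$, or $B_{l-1}<Nb_n\le B_l$ for some $1\le l\le L$, and then $n\ge n_l$. By (7),
$$\sup_{\mathcal S}\Phi_{g'}\le(1+C\eta)\Delta_N.$$
Apply the minimax theorem to (5), with $g'$ in place of $g$. It gives a matrix $H$ of norm at most $\chi(g')$ for which the expression in braces is at most $\sup_{\mathcal S}\Phi_{g'}$ for all $S\in\mathcal S$.

Let $u$ be the vector of the $u_k$, $k\in\Lambda_{n_0}\setminus\{0\}$, and let $c(g')$ be the corresponding vector of coefficients of $g'$. From $N'\ge(1-\eta)N$ observations form
$$y=c(g')+\Sigma\,\frac1{N'}\sum_{i\le N'}\frac{u(X_i)}{g'(X_i)}.$$
Let $T$ be the function $1+u^\top(1-H)y$, truncated to $[0,C_1]$.

For large $N$ we have $g'=(g')_{\Lambda_{n_0}}$. For $f\in W$ the bias of $y$ is then
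$$\Sigma\int u\,\frac{f-(f)_{\Lambda_{n_0}}}{g'}\,d\mu,$$
which has norm at most $C(\eta M/N)^{1/2}$ by Bessel's inequality. By (4), the covariance of $y$ is at most $(1+C\eta)\Sigma/N$. Finally, $Nc(f)c(f)^\top\in\mathcal S$. Since $M\le C\Delta_N$, these facts give
$$N\delta(T,W)\le(1+C\sqrt\eta)\Delta_N\tag{8}$$
for large $N$.

*Lower bound.* Let $S$ be admissible, with $\Phi_g(S)\ge(1-\eta)\Delta_N$. Let $\Pi$ be the coordinate projection on $\Lambda_{n_0}$. We have
$$S\preceq(1+\sqrt\eta)\Pi S\Pi+(1+\eta^{-1/2})(1-\Pi)S(1-\Pi).$$
By (6) and (7), the matrix $S'=(1-\eta)(\Pi S\Pi)_\eta$ satisfies $\Phi_g(S')\ge(1-C\sqrt\eta)\Delta_N$.

Choose $t_N$ with $M/N=o(t_N)$ and $t_N=o(\varepsilon_N)$. Let $m=\min\{n:b_n\le t_N\}$ and $g_N=(g)_{\Lambda_m}$. Then $g_N\to g$ uniformly. Consider the densities $f_\theta$ of Lemma 4 for $g_N$ and $S'$. By (4), $\rho\to0$.

The sums $\sum_{k\notin\Lambda_n}\theta_k^2$ have variance $O(M)$ and are monotone in $n$. Their means change by at most $1/\eta$ at each step. So they differ from their means by $o(M)$ in probability, uniformly in $n$. Since $Nb_n>\eta M$ for $n<n_0$, all these sums are at most $Nb_n$ with probability tending to one. This verifies the constraints with $n\ge m$.

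On $E_0$ we have $\|f_\theta-g_N\|_2^2=O(M/N)=o(t_N)$. Thus the constraints with $n<m$ hold because $g$ is interior. The remaining conditions defining $W$ also hold for large $N$. Lemma 4 and (7) now give
$$N\delta(W)\ge(1-C\sqrt\eta-o(1))\Delta_N.$$

Let $\eta\to0$ in this bound and in (8). The projection estimator on $\Lambda_{M+1}$ shows that $N\delta(W)\le CM$. ∎

**Proof of Theorem 1.** Lemma 1 gives (i)⇔(ii), and (iii)⇒(iv) is trivial.

*(ii)⇒(iii).* The rule $T$ in (8) depends only on the label
$$j=(\eta,\ g',\ M,\ L,\ \Lambda_{n_0},\dots,\Lambda_{n_L}).$$
There are countably many labels. Assign the weight $(2m^2|\mathcal L_m|)^{-1}$ to each lower set of size $m\ge1$, and $(2m^2)^{-1}$ to each positive integer $m$. Assign fixed positive weights of total mass one to the possible $g'$. Let $e^{-x_j}$ be the product of the weights of the components of $j$, with $\eta$ represented by $1/\eta$.

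Let $f^*$ be the estimator of Lemma 3. It does not depend on $\sigma$, $b$ or $g$. For fixed $\sigma,b,g,\eta$, the label used in (8) has fixed $g'$ and $L$, and its sets have size $O(M)$. So $x_j=o(M)$ by (ii). Taking a fixed $l$ with $2^{-l}\le\eta$, we get
$$N\delta(f^*,W_{g,b}^\sigma)\le(1+C\sqrt\eta)\Delta_N+o(M).$$
Since $\eta$ is arbitrary, Proposition 1 gives (iii).

*(iv)⇒(i).* Suppose that (i) fails. Then there is $\beta>0$ such that every lower set $\Lambda^0$ is contained in arbitrarily large lower sets $\Lambda$ with $|\partial\Lambda|\ge\beta|\Lambda|$. To see this, take $\Lambda'\in\mathcal L_m$ with $|\partial\Lambda'|\ge cm$, where $c<1$ is fixed and $m$ is large. Add to it $\Lambda^0$ and $\lfloor cm/3\rfloor$ elements of $\partial\Lambda'$. We may decrease $\beta$ so that $(1+\beta)^{\nu+1}\le3/2$.

Fix an estimator $\hat f$ and an initial segment $\Lambda^0$ of an enumeration. Take $\Lambda$ as above, and put
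$$m=|\Lambda|,\qquad N=\lceil m^{\nu+1}\rceil,\qquad s_i=N(b_i-b_{i+1}),\qquad R=\sum_{i\ge1}\frac{s_i}{1+s_i}\asymp m.$$
The sequence $s_i$ decreases. Use the weights $s_i/(1+s_i)$, summation by parts and (4). This gives
$$N\delta(W_{1,b}^\sigma)\le(1+o(1))R\quad\text{uniformly in }\sigma.\tag{9}$$

Let $t=\lfloor\beta m/2\rfloor$. Extend the initial segment to an enumeration that lists $\Lambda$ first and then $2t$ elements of $\partial\Lambda$. These elements occupy the positions $D=\{m,\dots,m+2t-1\}$, and they may be permuted freely.

Replace the $s_i$, $i\in D$, by their average $\bar s$, and call the new sequence $s'$. On $D$ we have $s_i\sim\nu(m/i)^{\nu+1}$. Strict concavity therefore gives
$$\sum_i\frac{s_i'}{1+s_i'}\ge R+c_\beta m.$$

Take independent $\theta_i\sim\mathcal N(0,(1-\eta)s_i')$ for $\eta m\le i<m/\eta$, and $\theta_i=0$ otherwise. If $\eta$ is small enough, their covariance $S$ satisfies $\Phi_1(S)\ge R+c_\beta m/2$.

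Now choose the enumeration according to $\theta$. In each pair of positions $(m+i,m+t+i)$, $0\le i<t$, put first the element whose coefficient has the larger square. For independent standard Gaussian variables, $\mathbf E\max(z_1^2,z_2^2)=1+2/\pi$. So after this rearrangement the expected squares on the two halves of $D$ are $(1-\eta)\bar s(1\pm2/\pi)$.

For large $m$ we have $|s_i/\bar s-1|<2/\pi$ on $D$, and the total over $D$ is unchanged. Hence every expected tail sum is at most $(1-\eta)Nb_n$. As before, the tail sums differ from their means by $o(m)$ uniformly, in probability. With probability tending to one, $f_\theta$ therefore belongs to $W_{1,b}^\sigma$ for every $\sigma$ that begins with the first $\lceil m/\eta\rceil$ terms of the rearranged enumeration.

By Lemma 4 and (9), for large $m$ one such initial segment forces
$$\delta(\hat f,W_{1,b}^\sigma)\ge(1+c)\,\delta(W_{1,b}^\sigma)$$
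at this $N$, where $c>0$ depends only on $\beta$ and $\nu$.

Repeat the construction from the new segment. At each stage also append the next element in a fixed listing of $P$, together with its predecessors. In the limit we obtain one enumeration for which the last inequality holds for infinitely many $N$. This contradicts (iv). ∎

**Proof of Corollary 1.** The positive statements follow from Lemma 2. In both negative cases $\{0,e_1,\dots,e_n\}$ is a lower set whose boundary contains all $e_i+e_j$, $i\le j\le n$. So (i) fails. ∎

**Proof of Theorem 2(a).** Put $r=r(f)$, $\theta_k=\sqrt Nc_k$ and $y_k=\sqrt N\hat c_k=\theta_k+\xi_k$. The variances $v_k=\mathbf E\xi_k^2$ lie in $[C_1^{-1},C_1]$. Let $\omega^*$ attain $r(f)$. The number of $k$ with $\langle k\rangle\le x$ is at most $x(1+\ln x)^{d-1}$, so $|G|^{\kappa+1}\le CN$.

*Step 1: moments.* We use Talagrand's inequality [15]. Let $Z$ be the norm of a sum of i.i.d. centered vectors, each of norm at most $B$, and let the covariance of the sum be at most $v\cdot1$. Then
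$$\|Z-\mathbf EZ\|_{(p)}\le C\big(\sqrt{p(v+B\,\mathbf EZ)}+pB\big).$$
For the vector $(\xi_k)_{k\in A}$, $A\subset G$, we have $v\le C_1$, $B\le C|G|^{-1/2}$ and $\mathbf EZ\le C|A|^{1/2}$. So the right side is at most $C\sqrt p$ whenever $p=O(|G|)$. We expand $Z^2$, and apply the same inequality to one-dimensional projections. For such $p$ this gives
$$\Big\|\sum_A(\xi_k^2-v_k)\Big\|_{(p)}\le C\big(\sqrt{p|A|}+p\big),\qquad\Big\|\sum_A\theta_k\xi_k\Big\|_{(p)}\le C\Big(p\sum_A\theta_k^2\Big)^{1/2}.\tag{10}$$

Also
$$\hat v_k-v_k=N^{-1}\sum_i\big[(u_k(X_i)-c_k)^2-v_k\big]-\xi_k^2/N.$$
For fixed $q\ge2$, Bernstein's inequality gives $\|\hat v_k-v_k\|_{(q)}\le C_q|G|^{-1/2}$. Therefore
$$\Big\|\Big(\sum_G(\hat v_k-v_k)^2\Big)^{1/2}\Big\|_{(q)}\le C_q.\tag{11}$$

*Step 2: level sets.* Put
$$\ell(\omega)=N\|\hat f_\omega-f\|_2^2+2\sum\tau_k\omega_k.$$
For nonrandom $\omega$ let $J(\omega)=\mathbf E\ell(\omega)$, and let $\omega^\circ$ minimize $J$ over $\Omega$.

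Apply Lemma 8 to $J$, to the criterion (2) and to $\ell$, omitting terms independent of $\omega$. With $\lambda=1-t$, the corresponding set functions are
$$\Psi_t(\Lambda)=\sum_\Lambda(tv_k+\tau_k-\lambda\theta_k^2),$$
$$\hat\Psi_t(\Lambda)=\Psi_t(\Lambda)+\sum_\Lambda\big[\hat v_k-v_k-\lambda(\xi_k^2-v_k)-2\lambda\theta_k\xi_k\big],$$
$$\tilde\Psi_t(\Lambda)=\Psi_t(\Lambda)+\sum_\Lambda\big[t(\xi_k^2-v_k)+(2t-1)\theta_k\xi_k\big].$$
For almost every $t$, the set $\Lambda_t=\{\omega^\circ>t\}$ minimizes $\Psi_t$, and $\hat\Lambda_t=\{\hat\omega>t\}$ minimizes $\hat\Psi_t$ almost surely.

Fix such a $t$. Let $\mathcal F(D)$ be the family of lower subsets of $G$ with $\Psi_t(\Lambda)\le\Psi_t(\Lambda_t)+D$. Comparison with $\{\omega^*>1/2\}$ shows that its members satisfy
$$\sum_\Lambda(tv_k+\tau_k)\le D+Cr.\tag{12}$$
If $\Lambda,\Lambda'\in\mathcal F(D)$, their union is a lower set, so $\Psi_t(\Lambda'\setminus\Lambda)\ge-D$. Consequently
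$$\lambda\sum_{\Lambda'\setminus\Lambda}\theta_k^2\le D+C|\Lambda'\setminus\Lambda|.\tag{13}$$
This inequality makes the argument uniform over all coefficient sequences.

*Step 3: one level.* Since $\alpha<1/d$, there is $\beta<1$ such that, for $x\ge1$ and $y\ge0$,
$$\psi(xy)\le Cx^\beta\psi(y),\qquad\psi(x^{1/(1-\alpha)})\le Cx^\beta.$$
Put $D_t=t^{-\beta}\psi(r)\ge1$. Let $D=xD_t$ with $x\ge1$, and let $m$ be the largest size of a member of $\mathcal F(D)$.

If $D\le r$, then (12) gives $m\le Cr/t$. If $D>r$, it gives $m\le CD^{1/(1-\alpha)}$, because $\tau_k\ge(|\Lambda|+1)^{-\alpha}$ on $\Lambda$. In both cases $\psi(m)\le CD_tx^\beta$.

Consider the three set functions
$$\sum_\Lambda(\hat v_k-v_k),\qquad\sum_\Lambda(\xi_k^2-v_k),\qquad\sqrt\lambda\sum_\Lambda\theta_k\xi_k.$$
Let $Y(D)$ be the sum of their oscillations over $\mathcal F(D)$. Bound the first by (11) and the Cauchy–Schwarz inequality. Bound the other two by (10), (13) and Lemmas 5 and 7; the required moments are available because $h(\mathcal F(D))\le1+|G|$. We obtain
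$$\|Y(xD_t)\|_{(q)}\le C_q\big(\psi(m)+\sqrt{D\psi(m)}\big)\le C_qD_tx^{(1+\beta)/2}.$$

Take $q=4/(1-\beta)$ and put
$$V=\sup_{x\ge1}\frac{Y(xD_t)}{D_tx^{1-1/q}}.$$
Since $Y$ is nondecreasing, summation over dyadic $x$ gives $\|V\|_{(q)}\le C$.

Let $\hat D=\Psi_t(\hat\Lambda_t)-\Psi_t(\Lambda_t)$. The minimizing property of $\hat\Lambda_t$ gives $\hat D\le2Y(\hat D)$. Hence $\hat D\le D_t(1+2V)^q$, and
$$\mathbf E\hat D+\mathbf EY(\hat D)\le CD_t.$$
Moreover,
$$\tilde\Psi_t(\hat\Lambda_t)-\tilde\Psi_t(\Lambda_t)\le\hat D+\lambda^{-1/2}Y(\hat D).$$
The function $t^{-\beta}(1-t)^{-1/2}$ is integrable on $(0,1)$. Integration in $t$ therefore yields
$$\mathbf E\ell(\hat\omega)\le J(\omega^\circ)+C\psi(r),\qquad\mathbf EJ(\hat\omega)\le J(\omega^\circ)+C\psi(r).\tag{14}$$

*Step 4: removing the penalty.* Strong convexity gives $J(\omega)\ge J(\omega^\circ)+C_1^{-1}|\omega-\omega^\circ|^2$ on $\Omega$. Apply this to $\omega^*$ and $\hat\omega$, and use the second inequality in (14):
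$$J(\omega^\circ)\le J(\omega^*)-(2C_1)^{-1}\mathbf E|\omega^*-\hat\omega|^2+C\psi(r).$$
The first inequality in (14) now gives
$$N\delta(\hat f_{\hat\omega},f)\le r+C\psi(r)+\mathbf E\sum_k\Big[2\tau_k(\omega_k^*-\hat\omega_k)-\frac{(\omega_k^*-\hat\omega_k)^2}{2C_1}\Big].$$
The last sum is at most $C\sum_k\min(\tau_k^2,\tau_k\omega_k^*)$.

For small $\epsilon>0$, the weights $\max\{0,\omega^*-\epsilon(1-\omega^*)\}$ belong to $\Omega$. Differentiating their risk at $\epsilon=0$ gives
$$\sum\omega_k^*(1-\omega_k^*)v_k\le\sum(1-\omega_k^*)^2\theta_k^2,$$
whence $\sum\omega_k^*v_k\le r$. Split the sum at $\langle k\rangle=x=(3+r)^{1/(1-\alpha)}$. Then
$$\sum_k\min(\tau_k^2,\tau_k\omega_k^*)\le Cx^{1-2\alpha}\ln^{d-1}x+Cx^{-\alpha}r\le C\psi(r),$$
because $(1-2\alpha)/(1-\alpha)=1-2/(2d-1)<1-1/d$. ∎

**Proof of Theorem 2(b).** We shall choose $\omega^0\in\Omega$ with $\omega^0\le1/2$. Its support together with $0$ will be a lower set of size $n\asymp r$, with $n\le r/2$.

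Put $s_k=\omega_k^0/(1-\omega_k^0)$ and $\theta_k=\sqrt{s_k}z_k$, and define
$$R(\omega,\theta)=\sum_G\big[\omega_k^2+(1-\omega_k)^2\theta_k^2\big].$$
Apply Lemma 4 with $g=1$, $T=1$ and $E=E_0$. Here $\rho\le2r^{-1/2}$ and $\Phi_1(S)=\mathbf ER(\omega^0,\theta)$. For large $r$, on $E_0$ we have $C_1^{-1}\le f_\theta\le C_1$ and
$$r(f_\theta)\le(1+\rho)\min_\Omega R(\cdot,\theta)\le(1+\rho)n\le r.$$
Hence for every estimator one of these densities satisfies
$$N\delta(\hat f,f_\theta)-r(f_\theta)\ge\mathcal G-C\sqrt r,\qquad\mathcal G=\mathbf E\Big[R(\omega^0,\theta)-\min_\Omega R(\cdot,\theta)\Big].$$

Since $\sqrt r=o(\psi(r))$, it suffices to show that $\mathcal G\ge c\psi(r)$. By Lemma 8, now with $\Psi_t(\Lambda)=\sum_\Lambda(t-(1-t)\theta_k^2)$,
$$\mathcal G=2\int_0^1\mathbf E\Big[\Psi_t(\{\omega^0>t\})-\min_\Lambda\Psi_t(\Lambda)\Big]dt.\tag{15}$$
The integrand is nonnegative.

*The case $d\ge3$.* Let $\omega^0=1/2$ on $\{k_1+\dots+k_d\le p\}$ and $\omega^0=0$ elsewhere, with $p\asymp r^{1/d}$. Any subset of the top layer may be deleted from this lower set. For $t\in(1/4,1/2)$, delete the elements with $t-(1-t)\theta_k^2>0$. The integrand in (15) is then at least $cp^{d-1}\asymp r^{1-1/d}$.

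*The case $d=2$.* Write $x=k_1+1$ and $y=k_2+1$, and take
$$\omega^0=\tfrac12\max(0,\,1-xy/B),\qquad B\ln B\asymp r.$$
For $t\in[1/8,1/4]$ we have $\{\omega^0>t\}=\{xy<Q\}$, where $Q=(1-2t)B$.

Put $p=\lfloor B^{1/10}\rfloor$. For the integers $j$ with $B^{2/5}\le jp\le B^{9/20}$, consider the rectangles
$$A_j=\Big\{jp\le x<(j+1)p,\quad\frac Q{(j+1)p}\le y<\frac Q{jp}\Big\}.$$
They have width $p$, height at least $p$, and $|A_j|\asymp B/j^2$. In each $A_j$ we may replace the trace of $\{xy<Q\}$ by an arbitrary lower subset of $A_j$. The column heights remain nonincreasing, so the result is a lower set.

On $A_j$ we have $|xy/Q-1|\le1/j$, and therefore
$$t-(1-t)\theta_k^2=t(1-z_k^2)+O(z_k^2/j).$$
The error terms have total mean at most $C|A_j|/j=o(|A_j|^{1/2})$, since $j\ge B^{3/10}$.

Taking complements and reflecting the rectangle shows that the maxima of $\sum_\Lambda(z_k^2-1)$ and $\sum_\Lambda(1-z_k^2)$ over its lower subsets have equal means. If $z'$ is an independent copy of $z$, then $z_k^2-z_k'^2$ has the law of $2z_k|z_k'|$. Symmetrization, Jensen's inequality and Lemma 6 give
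$$\mathbf E\max_{\Lambda\subset A_j}\sum_\Lambda(z_k^2-1)\ge\mathbf E\max_{\Lambda\subset A_j}\sum_\Lambda z_k|z_k'|\ge c|A_j|^{1/2}\ln^{3/4}B.$$

Summing over $j$, we find that for $t\in[1/8,1/4]$ the integrand in (15) is at least
$$c\sqrt B\,\ln^{3/4}B\,\sum_j\frac1j\asymp\sqrt B\,\ln^{7/4}B\asymp\sqrt r\,\ln^{5/4}r.\qquad∎$$
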